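# Memoryless cut generation in decomposition-based outer approximation: a threshold at block size three

Claude

*Autonomous unpublished manuscript*

**Abstract**
The decomposition-based outer approximation algorithm (DECOA) refines a MIP master problem with cuts that each block computes from its own part of the master solution. We ask how much is gained by replacing its projection sub-problem with the best possible one. A *cut rule* is any deterministic map from a point of a block to at most $q$ valid inequalities. It may depend on the block and on a tolerance $\delta$, but not on earlier iterates or on the global constraints, and its running time is not counted. Blocks are scaled to lie in the unit ball. Suppose that $N$ cuts, each relaxed by $\delta$, prove a given lower bound. For blocks with at most three variables, some rule with $q=1$ reaches this bound after $O(N\log^2(1/\delta))$ MIP runs, whereas projection can need $\Omega(\delta^{-1/2})$ runs for $N=1$. For a suitable block with four variables, every rule needs $\Omega(q^{-2}\delta^{-1/(2q)})$ runs on some instance with $N=1$. For fixed block size $d\ge4$ and $q=1$, the best worst-case ratio of MIP runs to $N$ lies between $\delta^{-(d-3)/4}$ and $\delta^{-(d-1)/4}\log(1/\delta)$, up to constants.

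**Keywords** Convex MINLP · Decomposition method · Outer approximation · Cut selection · Lower bounds

## 1 Introduction

Outer approximation (OA) methods solve a convex mixed-integer nonlinear program (MINLP) through a sequence of mixed-integer linear programs (MIPs). They work well when few MIPs are needed and each has few cuts. In the DECOA algorithm of Muts, Nowak and Hendrix [14], the cuts come from small independent sub-problems: each block projects its part of the master solution onto its feasible set. That paper proves convergence and observes that two or three MIP runs suffice on average for its test set. It gives no bound on the number of runs.

We study the limits of this design. We keep the loop of basic DECOA, allow an arbitrary sub-problem in each block, and compare the number of MIP runs with the smallest number of cuts that would have sufficed.

### 1.1 Known results

#### 1.1.1 Outer approximation

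The usual ways to generate a cut are linearization [10], line search [11] and projection [14]. Line search is linearization applied to a different description of the same set [17].

Hijazi, Bonami and Ouorou [9] give an instance on which OA needs exponentially many iterations because no small family of cuts suffices. Extended formulations remove this difficulty in many cases [9,12]. The classical exponential example for Kelley's method [15, Sect. 3.3] concerns one way of cutting, in growing dimension. For continuous decomposable problems, a nearly linear number of oracle calls is achieved in [6] by a method that coordinates the blocks and uses their history. We know of no earlier bounds on the best memoryless sub-problem for a given block size.

#### 1.1.2 Geometric covering

Cutting off points as they arrive is an online set cover problem. The algorithm of Alon et al. [1] has a polylogarithmic competitive ratio, but it keeps weights that depend on all earlier points. For hitting half-planes with $n$ given points, Even and Smorodinsky [8] obtain the ratio $O(\log n)$ from a fixed ranking of the points. This is the closest precedent of our three-dimensional result.

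Differences between dimensions three and four are familiar from shallow partitions [13] and $\varepsilon$-nets [16]. Our upper bounds use the sampling technique of Clarkson and Shor [5] and the packing argument of [2,7]. Our lower bounds adapt the digit-reversal configuration of points and rectangles [4] and the lifting of point–line incidences to half-spaces in $\mathbb R^5$ [3].

### 1.2 The new results

Let $\rho_d(q,\delta)$ be the worst-case ratio of MIP runs to sufficient cuts for the best rule with $q$ cuts per call, on blocks of size $d$. The precise definition is in Sect. 2. We prove the following bounds, in which the constants depend only on $d$.

| Block size | Cuts per call | Bound on $\rho_d(q,\delta)$ | |
|---|---|---|---|
| $d\le3$ | $q=1$ | $O(\log^2(1/\delta))$ | Theorem 1 |
| $d\ge4$ | $q=1$ | $O(\delta^{-(d-1)/4}\log(1/\delta))$ | Theorem 2 |
| $d=4$ | any $q$ | $\Omega(q^{-2}\delta^{-1/(2q)})$ | Theorem 3 |
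| $d\ge4$ | $q=1$ | $\Omega(\delta^{-m/2})$, $m=\lfloor (d-2)/2\rfloor$ | Theorem 4 |
| $d\ge5$ | any $q$ | $\Omega(q^{-m-1}\delta^{-m/2})$, $m=\lfloor (d-3)/2\rfloor$ | Theorem 4 |

For comparison, projection combined with line search can have ratio $\Omega(\delta^{-(d-2)/2})$ for every $d\ge3$.

At block size three, the sub-problem of DECOA can therefore be improved exponentially. This is the largest size at which a bounded number of cuts per call can guarantee a polylogarithmic ratio. For larger blocks the exponent can be brought down to $d/4+O(1)$ and no further, even with $\delta^{-o(1)}$ cuts per call.

The upper bounds are existence results. They control the number and size of the master problems, and not the time needed to construct the rule. The lower bounds concern deterministic rules without memory.

### 1.3 Outline of the paper

Section 2 defines cut rules and reduces the count of MIP runs to a property of a single block. Section 3 describes the rules that we analyse. The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 lists open questions.

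## 2 Block-separable MINLP and cut rules

We consider problems

$$\min\ c^Tx\quad\text{s.t.}\quad x\in P\cap Y,\quad x_k\in G_k,\ k\in K. \tag{1}$$

The polytope $P$ contains all linear constraints, and $Y$ contains the integrality constraints. The $x_k$ are disjoint blocks of variables. Any number of further variables may appear linearly. Each $G_k$ is a nonempty compact convex set, given by the nonlinear and local linear constraints of block $k$.

Let $B$ denote the Euclidean unit ball of the appropriate dimension. After scaling, $G_k\subseteq B$, and $x_k\in B$ for all $x\in P$. Throughout, $0<\delta\le1/2$.

An inequality $u^Tx\le b$ with $\|u\|=1$ is *valid* for a block $G$ if it holds on $G$. A point *violates it by $\delta$* if $u^Tx\ge b+\delta$. A *certificate* for a value $v$ is a finite family of valid block inequalities such that every $x\in P\cap Y$ with $c^Tx<v$ violates one of them by $\delta$. These inequalities prove the lower bound $v$ even when a feasibility tolerance below $\delta$ is allowed.

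A *rule with $q$ cuts* for $G$ is a map $\Sigma$ that assigns to each $x\in B$ a set of at most $q$ valid inequalities. Algorithm 1 is basic DECOA with the projection step replaced by such rules.

**Algorithm 1** Outer approximation with cut rules

```
1: start with no cuts
2: repeat
3:     x̂ ← minimizer of cᵀx over P ∩ Y and all current cuts
4:     for k ∈ K do add the cuts Σ_k(x̂_k)
5: until cᵀx̂ reaches the required bound
```

A *chain* for $\Sigma$ is a sequence $x^1,\dots,x^T\in B$ with two properties:

- there is one valid inequality that all $x^t$ violate by $\delta$;
- $x^t$ satisfies all cuts in $\Sigma(x^r)$ whenever $r<t$.

Let $\rho(\Sigma)$ be the supremum of the chain lengths, and define

$$\rho_d(q,\delta):=\sup_{G\subseteq B\subset\mathbb R^d}\ \inf_{\Sigma\text{ with }q\text{ cuts}}\rho(\Sigma). \tag{2}$$

The block $G=\{0\}$ shows that $\rho_d(q,\delta)\ge1$. Lemma 1 identifies $\rho(\Sigma)$ as the worst-case number of MIP runs per cut of a certificate.

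**Lemma 1**

(a) *If $v$ has a certificate of size $N$ and $\rho(\Sigma_k)\le\rho$ for all $k$, then at most $N\rho$ master problems of Algorithm 1 have value below $v$.*

(b) *Suppose $\Sigma$ has a chain of length $T$ for $G$. Then there is a problem (1) with the single block $G$, optimal value $1$ and a certificate of size one for this value, whose first $T$ master problems have unique solutions of value at most $1/2$.*

*Proof* (a) Assign each master solution of value below $v$ to an inequality of the certificate that it violates by $\delta$. The solutions assigned to one inequality, restricted to its block, form a chain.

(b) Choose $x^0\in G$ and consider

$$\min\ z_0+\sum_{t=1}^T\frac{t}{2T}z_t\quad\text{s.t.}\quad x=\sum_{t=0}^Tz_tx^t,\quad\sum_{t=0}^Tz_t=1,\quad z\in\{0,1\}^{T+1},\quad x\in G.$$

Only $z_0=1$ is feasible, and the inequality of the chain is a certificate. Suppose that before run $t$ the rule has been called only at points among $x^1,\dots,x^{t-1}$. Then $z_t=1$ is feasible for the master problem. Its unique solution therefore has $z_r=1$ for some $1\le r\le t$, and the claim follows by induction. □

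## 3 Cut rules

### 3.1 Projection and line search

Let $y$ be the projection of $x\notin G$ onto $G$. The *projection cut* of $x$ is $(x-y)^T(x'-y)\le0$, in the variable $x'$. DECOA linearizes all active nonlinear constraints at $y$. Optionally, it does the same at the boundary point found by a line search towards an interior point. The following elementary example serves as a baseline.

**Example** Let $d\ge3$, $\delta\le1/32$ and $r=16\delta$. Consider

$$G=\{x\in\mathbb R^d:\ \|x\|^2\le1,\ 4x_d^2\le1\}$$

with interior point $0$. Choose $T=\Omega(\delta^{-(d-2)/2})$ unit vectors $y^t$ with last coordinate $1/2-r/4$ and pairwise distances at least $\sqrt{2r}$. Put $x^t=(1+r)y^t$.

Both sub-problems return $y^t$, where only the first constraint is active. The resulting cut is $(y^t)^Tx\le1$. For $s\ne t$ we have $(y^t)^Tx^s\le(1+r)(1-r)<1$. On the other hand, $x^t_d\ge1/2+r/8=1/2+2\delta$. After scaling by $1/2$, the points $x^t$ form a chain.

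### 3.2 A finite pool of cuts

Let $U$ be a $\delta/4$-net of the unit sphere with $|U|\le(9/\delta)^d$, and let $\sigma(u)=\max_{y\in G}u^Ty$. We identify $u\in U$ with the valid inequality $u^Tx\le\sigma(u)$.

**Lemma 2** *For every chain there is a $u\in U$ that all its points violate by $\delta/2$.*

*Proof* The points satisfy $s^Tx-\sigma(s)\ge\delta$ for some unit vector $s$. Take $u\in U$ with $\|u-s\|\le\delta/4$. Since $x\in B$ and $G\subseteq B$, replacing $s$ by $u$ changes each of the two terms by at most $\delta/4$. □

### 3.3 Priority rules

Both upper bounds use the rule in Algorithm 2. It is specified by an ordered list $\mathcal L$ of inequalities from $U$.

**Algorithm 2** Priority rule

```
1: function PRIORITYCUT(x, 𝓛, G)
2:     if x violates an inequality of 𝓛 then return the first such inequality
3:     if x ∉ G then return the projection cut of x
4:     return no cut
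```

This rule may prefer a slightly violated inequality to a deeply violated one. In the Example, it is the slightly violated inequality $x_d\le1/2$ that should be returned.

## 4 Proof of the upper bounds

### 4.1 Blocks of size three

For $d\le3$ the list contains the whole pool, and the task is to order it. Lemma 3 is the geometric input. Lemma 4 turns it into a probability distribution on the pool, and Lemma 5 samples the order from that distribution.

In an indexed family of open half-spaces, call a pair of distinct indices *exclusive* if some point lies in these two half-spaces and in no other.

**Lemma 3** *Let $h_1,\dots,h_m$ be open half-spaces of $\mathbb R^3$, not necessarily distinct, whose union is not $\mathbb R^3$. Then there are at most $4m$ exclusive pairs.*

*Proof* We may assume that $m\ge4$ and that the origin lies in no $h_i$. Thus $h_i=\{x:a_i^Tx>b_i\}$ with $b_i\ge0$. Fix a witness point for every exclusive pair.

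Increase all $b_i$ slightly. The witnesses remain witnesses, and none lies on a boundary plane. Now $h_i=\{x:p_i^Tx>1\}$, and a further small perturbation puts the points $p_i$ in general position. For an exclusive pair $\{i,j\}$ with witness $x$, the half-space $\{p:p^Tx>1\}$ contains $p_i$, $p_j$ and no other of these points.

Let $m'$ be the number of vertices of $\operatorname{conv}\{p_1,\dots,p_m\}$. The vertices in an open half-space induce a connected subgraph of the graph of a polytope. Hence an exclusive pair of two vertices is an edge, and by Euler's formula there are at most $3m'$ such pairs.

If $p_i$ is not a vertex, write it as a convex combination of at most four vertices. Every half-space containing $p_i$ contains one of them, so $i$ belongs to at most four exclusive pairs. The total is at most $3m'+4(m-m')\le4m$. □

In the next two lemmas, $\mathcal H$ is a set of $n\ge2$ open half-spaces of $\mathbb R^3$ whose union is not $\mathbb R^3$. For a probability vector $w$ on $\mathcal H$, define

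$$w(x):=\sum_{h\ni x}w_h,\qquad \pi(h,h'):=\min_{x\in h\cap h'}w(x).$$

If $h\cap h'=\emptyset$, we set $\pi(h,h')=\infty$ and $1/\pi(h,h')=0$. We also put $\gamma:=1+\ln(2n)$.

**Lemma 4** *There is a positive probability vector $w$ such that*

$$f_h:=\sum_{h'\in\mathcal H}\frac{w_{h'}}{\pi(h,h')}\le32\gamma\qquad\text{for every }h\in\mathcal H. \tag{3}$$

*Proof* We first bound the average of $f_h$, for any $w$ whose entries are all at least $1/(2n)$. Draw $h_1,\dots,h_{m+2}$ independently from $w$, and write $\pi=\pi(h_1,h_2)$. By Lemma 3 and symmetry, the pair $\{1,2\}$ is exclusive with probability at most

$$4(m+2)\Big/\binom{m+2}{2}=\frac8{m+1}.$$

Given intersecting $h_1$ and $h_2$, the pair is exclusive with probability at least $(1-\pi)^m$, as a point attaining $\pi$ shows. Summing over $m=0,\dots,2n-1$ gives

$$\mathbb E\left[\frac{1-(1-\pi)^{2n}}{\pi};\ \pi<\infty\right]\le8\gamma .$$

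Since $\pi\ge1/(2n)$, the numerator exceeds $1/2$. Therefore

$$\sum_hw_hf_h=\mathbb E[1/\pi]\le16\gamma. \tag{4}$$

We now pass from the average to the maximum. For $p$ in the probability simplex $\Delta$ on $\mathcal H$, put $w_h=p_h/2+1/(2n)$, and let $f(p)$ be the corresponding vector $(f_h)$. Every finite $\pi(h,h')$ is a minimum of finitely many positive affine functions of $p$, so $f$ is continuous.

By Brouwer's theorem, some $p\in\Delta$ equals the projection of $p+f(p)$ onto $\Delta$. For this $p$ we have $f(p)^T(p'-p)\le0$ for all $p'\in\Delta$. Choosing $p'$ to be a vertex of $\Delta$ and using $p\le2w$, we obtain

$$f_h\le\sum_{h'}p_{h'}f_{h'}\le2\sum_{h'}w_{h'}f_{h'}\le32\gamma.\qquad\square$$

Given a sequence $h_1,h_2,\dots$ of half-spaces, its $i$-th *pocket* is $h_i\setminus\bigcup_{j<i}h_j$.

**Lemma 5** *The set $\mathcal H$ can be ordered so that every $h\in\mathcal H$ meets $O(\log^2n)$ pockets.*

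*Proof* Take $w$ from Lemma 4 and draw an infinite independent sequence $h_1,h_2,\dots$ from it. For $x\in\bigcup\mathcal H$, let $i(x)$ be the first index with $x\in h_i$. Both $i(x)$ and $w(x)$ depend only on the pattern $\{h\in\mathcal H:x\in h\}$. There are at most $(n+1)^3$ patterns: after a small shift of the boundary planes, as in Lemma 3, representatives of different patterns lie in different open cells of an arrangement of $n$ planes.

Put $\Lambda=\ln(4(n+1)^3)$. For a fixed pattern, $i(x)>\lceil\Lambda/w(x)\rceil$ has probability at most $e^{-\Lambda}$. So, with probability at least $3/4$,

$$i(x)\le2\Lambda/w(x)\qquad\text{for all }x\in\textstyle\bigcup\mathcal H. \tag{5}$$

Assume (5), and let $h$ meet the $i$-th pocket in a point $x$. Then $i=i(x)$ and $w(x)\ge\pi(h,h_i)$. The number of pockets met by $h$ is therefore at most

$$Z_h:=|\{i:\ i\le2\Lambda/\pi(h,h_i)\}|.$$

Without conditioning on (5), $Z_h$ is a sum of independent indicator variables, and

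$$\mathbb EZ_h=\sum_{h'}w_{h'}\left\lfloor\frac{2\Lambda}{\pi(h,h')}\right\rfloor\le2\Lambda f_h\le\mu:=64\Lambda\gamma .$$

Hence $\mathbb E\,2^{Z_h}\le e^\mu$, and $Z_h\ge2\mu$ has probability at most $(e/4)^\mu\le1/(4n)$.

With probability at least $1/2$, both (5) and all the inequalities $Z_h<2\mu$ hold. Almost surely every half-space occurs in the sequence. Deleting repetitions removes only empty pockets and leaves an order of $\mathcal H$. Finally, $2\mu=O(\log^2n)$. □

**Theorem 1** *For $d\le3$ we have $\rho_d(1,\delta)=O(\log^2(1/\delta))$, and the bound is attained by a priority rule.*

*Proof* Apply Lemma 5 to the half-spaces $\{x:u^Tx>\sigma(u)\}$, $u\in U$, adding unused coordinates if $d<3$. Their union misses $G$. Let $\mathcal L$ be $U$ in the resulting order.

By Lemma 2, a chain lies in one of these half-spaces. At a point of the $i$-th pocket, Algorithm 2 returns the $i$-th inequality, which cuts off that entire pocket. The points of a chain therefore lie in distinct pockets, and there are $O(\log^2|U|)$ of them. □

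The rule also competes with every branch-and-bound proof of the same lower bound.

**Corollary 1** *Let all blocks have size at most three. Suppose that $P\cap Y$ is covered by $J$ convex sets, none of which contains a point $x$ with $c^Tx<v$ and $\operatorname{dist}(x_k,G_k)\le\delta$ for all $k$. With the rules of Theorem 1, only $O(J|K|\log^2(1/\delta))$ master problems have value below $v$.*

*Proof* Take finitely many master solutions of value below $v$ in one of the covering sets. Their convex hull is compact and disjoint from the closed convex set $\{x:x_k\in G_k+\delta B,\ k\in K\}$. Strict separation gives vectors $a_k$ such that each of these solutions satisfies

$$\sum_ka_k^T\hat x_k>\sum_k\Big(\max_{y\in G_k}a_k^Ty+\delta\|a_k\|\Big).$$

Each solution thus violates by $\delta$ one of at most $|K|$ fixed valid inequalities. So the solutions split into at most $|K|$ chains. □

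The covering sets may be the leaves of a branch-and-bound tree for the problem with feasibility tolerance $\delta$. If there are no integer variables, as in the LP phase of DECOA, one can take $J=1$ and let $v$ be the optimal value of that problem.

### 4.2 Larger blocks

In higher dimension the number of exclusive pairs can be quadratic. We therefore use a short list and leave the remaining points to the projection step.

Put $\varepsilon=\delta/2$. For $u\in U$ and $\mathcal L\subseteq U$, let $\tau(u\mid\mathcal L)$ be the supremum of the lengths of sequences in $B$ in which every point

- violates $u$ by $\varepsilon$,
- satisfies all inequalities of $\mathcal L$, and
- satisfies the projection cuts of its predecessors.

This number does not increase when $\mathcal L$ grows. Along a chain, each inequality of $\mathcal L$ is returned at most once. By Lemma 2, the priority rule $\Sigma$ with list $\mathcal L$ satisfies

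$$\rho(\Sigma)\le|\mathcal L|+\max_{u\in U}\tau(u\mid\mathcal L). \tag{6}$$

**Lemma 6** *There is a constant $C_d$ such that, for every $m$ and all $u_1,\dots,u_m\in U$,*

$$\sum_{i=1}^m\tau(u_i\mid\{u_j:j\ne i\})\le A:=C_d\,\delta^{-(d-1)/2}\log(1/\delta).$$

*Proof* Take one finite sequence for each $i$. Move every point towards its projection until its violation of $u_i$ is exactly $\varepsilon$. Its projection cut is unchanged, and it still satisfies every valid inequality that it satisfied before.

Concatenate the sequences and index the points by $a$. Write $x_a=y_a+r_an_a$, where $y_a$ is the projection, $\|n_a\|=1$ and $\varepsilon\le r_a\le2$. Let $u(a)$ be the inequality of the sequence containing $x_a$. Split the points into $O(\log(1/\delta))$ groups of the form $r\le r_a<9r/8$ with $r\ge\varepsilon$, and fix one group.

For $a,b$ in the group, $u(a)^T(x_b-x_a)$ is zero if the two points belong to the same sequence, and at most $-\varepsilon$ otherwise. Since $n_a^T(y_b-y_a)\le0$, we also have

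$$n_a^T(x_b-x_a)=n_a^T(x_b-y_a)-r_a\le r_b-r_a\le r/8.$$

If $a$ precedes $b$ in the same sequence, the left-hand side is at most $-r$.

Let $\nu_a=u(a)+(\varepsilon/r)n_a$. Then $\nu_a^T(x_b-x_a)$ is at most $\varepsilon/8$ for all $a,b$, and at most $-7\varepsilon/8$ for $a<b$. From $u(a)^T(x_a-y_a)\ge\varepsilon$ we get $u(a)^Tn_a>0$, so $1\le\|\nu_a\|\le2$. The unit vectors $e_a=\nu_a/\|\nu_a\|$ thus satisfy

$$e_a^T(x_b-x_a)\le\varepsilon/8\ \text{ for all }a,b,\qquad e_a^T(x_b-x_a)\le-7\varepsilon/16\ \text{ for }a<b. \tag{7}$$

Following [2,7], consider the points $z_a=x_a+e_a$. For $a\ne b$, (7) gives

$$\|z_a-z_b\|^2\ge4(e_a-e_b)^T(x_a-x_b)\ge\varepsilon.$$

Let $Q\subseteq B$ be the convex hull of the group. By the first part of (7), $1-\varepsilon/8\le\operatorname{dist}(z_a,Q)\le1$. The open balls of radius $\sqrt\varepsilon/2$ around the $z_a$ are therefore disjoint and lie in the shell

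$$\{z:\ |\operatorname{dist}(z,Q)-1|\le\sqrt\varepsilon\}.$$

By Steiner's formula, this shell has volume $O(\sqrt\varepsilon)$, with a constant depending only on $d$. So the group has $O(\varepsilon^{-(d-1)/2})$ points. □

**Theorem 2** *For every fixed $d$ we have $\rho_d(1,\delta)=O(\delta^{-(d-1)/4}\log(1/\delta))$, and the bound is attained by a priority rule.*

*Proof* Let $m=\lceil\delta^{-(d-1)/4}\rceil$ and start with $\mathcal L=\emptyset$. Call $u\in U$ *bad* if $\tau(u\mid\mathcal L)>2A/m$.

If bad inequalities exist, draw $u_1,\dots,u_{m+1}$ independently and uniformly from them. Lemma 6 and symmetry give

$$\mathbb E\,\tau(u_{m+1}\mid\{u_1,\dots,u_m\})\le\frac A{m+1}.$$

By Markov's inequality, this $\tau$ exceeds $2A/m$ with probability less than $1/2$. Hence there is a choice of $u_1,\dots,u_m$ whose addition to $\mathcal L$ leaves fewer than half of the bad inequalities bad.

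After at most $1+\log_2|U|$ such steps none is bad. Now (6) gives $\rho(\Sigma)\le m(1+\log_2|U|)+2A/m$, which is the stated bound. □

## 5 Proof of the lower bounds

The idea is to let every point violate $M>q$ inequalities, of which no valid cut can do the work of two. The rule must neglect some of them, and the instance is built around one that is often neglected. Lemma 7 makes this precise, and Theorems 3 and 4 supply the geometry.

### 5.1 Blocks from incidence structures

Let $X\subset B$ be a finite set, and let $S$ be a finite indexed family of nonempty subsets of $X$, called *lines*. We call $(X,S)$ an *$M$-configuration* if:

1. every point lies on exactly $M$ lines;
2. two distinct points lie on at most one common line, and some two points lie on none;
3. every line $s$ has an affine function $\ell_s$ with $\|\nabla\ell_s\|\le1/(4\delta)$ such that

$$\tfrac12\le\ell_s(x)\le1\ \text{ for }x\in s,\qquad\ell_s(x)\le-3\ \text{ for }x\in X\setminus s. \tag{8}$$

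With $\kappa=4\ln|S|$, the associated block is

$$G=\Big\{x\in\operatorname{conv}X:\ \sum_{s\in S}e^{\kappa\ell_s(x)}\le|S|\Big\}. \tag{9}$$

It has local linear constraints and one smooth convex constraint. At the midpoint of two points without a common line, all $\ell_s$ are at most $-1$, so the nonlinear constraint is strictly feasible.

**Lemma 7** *For the block (9), every rule $\Sigma$ with $q<M$ cuts satisfies*

$$\rho(\Sigma)\ge\frac{(M-q)\,|X|}{(q+1)\,|S|}.$$

*Proof* We first show that the points of $X$ violating a given valid inequality $\varphi(x)\le0$ all lie on one line.

The polytope $\{x\in\operatorname{conv}X:\ell_s(x)\le0,\ s\in S\}$ is nonempty and contained in $G$. By LP duality there are $\lambda_s\ge0$ with $\varphi\le\sum_s\lambda_s\ell_s$ on $\operatorname{conv}X$. If some point of $X$ violates the inequality, then $\lambda\ne0$, and we scale $\varphi$ and $\lambda$ so that $\sum_s\lambda_s=1$.

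By (8), every violating point $x\in X$ has $\sum_{s\ni x}\lambda_s>3/4$. Any two violating points therefore have a common line of weight greater than $1/2$. At most one line has such a weight, which proves the claim. For each valid inequality, fix a line containing all its violating points in $X$.

Say that $x\in X$ *neglects* a line $s\ni x$ if $s$ is not the line of any cut in $\Sigma(x)$. Every point neglects at least $M-q$ lines. Hence some line $s$ is neglected by a set $W\subseteq s$ of at least $(M-q)|X|/|S|$ points.

Two lines share at most one point. For $x\in W$, the cuts $\Sigma(x)$ thus remove at most $q$ points of $W$. Repeatedly select a remaining point of $W$, and discard it together with the points that its cuts remove. This yields a sequence of at least $|W|/(q+1)$ points, each satisfying the cuts of its predecessors.

Finally, (9) implies that $\ell_s\le1/4$ is valid for $G$. By condition 3, every point of $s$ violates the normalized form of this inequality by $\delta$. The sequence is therefore a chain. □

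### 5.2 Blocks of size four

We use strings of digits, read once from the left and once from the right, as in [4]. Replacing the rectangles of that construction by axis-parallel ellipses gives half-spaces in $\mathbb R^4$ whose coefficients, for fixed $q$, are polynomial in the number of points.

**Theorem 3** *For all $q\ge1$,*

$$\rho_4(q,\delta)\ge\frac{\delta^{-1/(2q)}}{144\,(q+1)^2}.$$

*In particular, a ratio polylogarithmic in $1/\delta$ requires $q=\Omega(\log(1/\delta)/\log\log(1/\delta))$ as $\delta\to0$.*

*Proof* Let $T=\lfloor\delta^{-1/(2q)}/72\rfloor$. If $T<2$, the bound is less than one, so assume $T\ge2$. Put $M=q+1$ and $\beta=8T$. For $z\in\{0,\dots,T-1\}^M$ define

$$\alpha(z)=\sum_{i=1}^Mz_i\beta^{-i},\qquad\omega(z)=\sum_{i=1}^Mz_i\beta^{-(M+1-i)}.$$

Both numbers lie in $[0,1/8]$, because $(T-1)/(\beta-1)\le1/8$. Let $X$ consist of the $T^M$ distinct points

$$x(z)=\big(\alpha(z),\ \alpha(z)^2,\ \omega(z),\ \omega(z)^2\big)\in B.$$

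A line is obtained by fixing all digits except one. There are $MT^{M-1}$ lines, and conditions 1 and 2 hold.

Consider the line $s$ with free position $j$ and fixed digits $\bar z_i$, $i\ne j$. Put

$$a=\sum_{i<j}\bar z_i\beta^{-i},\qquad b=\sum_{i>j}\bar z_i\beta^{-(M+1-i)},$$

$$\ell_s=1-8\beta^{2(j-1)}(\alpha-a)^2-8\beta^{2(M-j)}(\omega-b)^2. \tag{10}$$

After expanding the squares, this is an affine function of $(\alpha,\alpha^2,\omega,\omega^2)$. Since $a,b\in[0,1/8]$ and $\beta\le\delta^{-1/(2q)}/9$, its gradient has norm at most $20\beta^{2q}\le1/(4\delta)$.

The number $\beta^{j-1}(\alpha(z)-a)$ is an integer plus a remainder in $[0,1/8]$. The integer vanishes exactly when $z_i=\bar z_i$ for all $i<j$. The same holds for $\beta^{M-j}(\omega(z)-b)$ and the positions $i>j$.

On the line $s$, both numbers are at most $1/8$ in absolute value, so $3/4\le\ell_s\le1$. At any other point of $X$, one of them has absolute value at least $7/8$, so $\ell_s\le1-49/8<-3$. Thus (8) holds. Lemma 7 gives $\rho(\Sigma)\ge T/(q+1)^2$ for every rule, and $T\ge\delta^{-1/(2q)}/144$. □

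### 5.3 Larger blocks

From size five on, the exponent of $1/\delta$ in the lower bound no longer decays with $q$.

**Theorem 4** *For every $m\ge1$ there is a constant $c_m>0$ such that*

(a) $\rho_d(1,\delta)\ge c_m\,\delta^{-m/2}$ *for $d\ge2m+2$;*

(b) $\rho_d(q,\delta)\ge c_m\,q^{-m-1}\delta^{-m/2}$ *for $d\ge2m+3$ and all $q\ge1$.*

*Proof* A configuration remains one when zero coordinates are appended, so we treat the smallest $d$ in each case. Below, $C$ and $c$ are positive constants depending only on $m$. If the integer $L$ chosen below is less than $2$, the claimed bound is at most one for small $c_m$. We therefore assume $L\ge2$.

(a) Index the points by $a,b\in\{0,\dots,L-1\}^m$. With $\bar a=a/L$ and $\bar b=b/L$, put

$$x(a,b)=\frac1{3m}\big(\bar a,\ \bar b,\ \|\bar a\|^2,\ \|\bar b\|^2\big)\in B.$$

The lines are $\{a=p\}$ and $\{b=p\}$ for $p\in\{0,\dots,L-1\}^m$. Their functions are $1-4\|a-p\|^2$ and $1-4\|b-p\|^2$. These are affine in $x$, satisfy (8), and have gradients of norm at most $CL^2$.

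For $L=\lfloor c/\sqrt\delta\rfloor$ this is a $2$-configuration with $|X|=L^{2m}$ and $|S|=2L^m$. Lemma 7 gives the bound $L^m/4$.

(b) Let $M=2q$. Index the points by $a\in\{0,\dots,LM-1\}^m$ and $b\in\{0,\dots,L-1\}^m$. With $\bar a=a/(LM)$ and $\bar b=b/L$, put

$$x(a,b)=\frac1{3m}\big(\bar a,\ \bar b,\ \|\bar a\|^2,\ \bar a^T\bar b,\ \|\bar b\|^2\big)\in B.$$

The lines are the nonempty sets $\{a+tb=p\}$, indexed by $t\in\{0,\dots,M-1\}$ and $p\in\{0,\dots,2LM-1\}^m$. Each point lies on one line for every $t$. If $a+tb=a'+tb'$ for two values of $t$, then $(a,b)=(a',b')$. Two points with the same $b$ and different $a$ have no common line. So conditions 1 and 2 hold.

The function

$$\ell_{t,p}=1-4\|a+tb-p\|^2=1-4(LM)^2\Big\|\bar a+\frac tM\bar b-\frac p{LM}\Big\|^2$$

is affine in $x$, satisfies (8), and has gradient norm at most $C(LM)^2$. Condition 3 therefore holds for $L=\lfloor c/(q\sqrt\delta)\rfloor$.

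We have $|X|=(L^2M)^m$ and $|S|\le M(2LM)^m$. Lemma 7 gives

$$\rho(\Sigma)\ge\frac{(L/2)^m}{2(q+1)}\ge c_m\,q^{-m-1}\delta^{-m/2}.\qquad\square$$

By Lemma 1(b), each of these bounds is realized by a convex MINLP with one nonlinear constraint, for which a single cut closes the gap. On that instance the master solutions are unique and the relative gap stays at least $1/2$ for the stated number of runs.

## 6 Conclusions and future work

For deterministic sub-problems that see only their own block and the current point, the block size determines what can be achieved. Up to size three, one well-chosen cut per call keeps the number of MIP runs within a factor $O(\log^2(1/\delta))$ of the smallest certificate. From size four on, every rule with a bounded number of cuts per call loses a power of $1/\delta$ in the worst case. Changing the projection norm, the fixed interior point of the line search, or the functions describing the block does not avoid this loss.

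The loss is caused by the absence of memory. The deterministic online set cover algorithm of [1] is $O(\log m\log n)$-competitive for $m$ sets and $n$ elements. For one block of fixed size, it can be applied to the pool $U$, with the patterns of violated inequalities as elements. It then adds only $O(N\log^2(1/\delta))$ cuts before the master value reaches a bound that has a certificate of size $N$. This suggests letting the sub-problems of larger blocks use earlier master solutions.

Several questions remain open. We do not know whether the square in Theorem 1 is necessary, or whether a rule of the same quality can be evaluated in time polylogarithmic in $1/\delta$. For size four, our bounds do not exclude a polylogarithmic ratio with polylogarithmically many cuts per call. For $d\ge4$ and $q=1$, the upper and lower exponents differ by $1/4$ when $d$ is even and by $1/2$ when $d$ is odd.
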